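# A dressed kernel describes weakly coupled Bayesian one-hidden-layer networks with extensively many outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel shape renormalization describes a nonlinear Bayesian network with a few outputs by a linear network built on the infinite-width (NNGP) kernel. We determine what replaces it when the numbers of outputs $D$ and of examples $P$ may both be proportional to the width $N$. We take a bounded, smooth, odd activation, any fixed positive temperature, any inputs whose Gram matrix has bounded operator norm, and any labels with $D+\|Y\|^2\le\varepsilon N$ for small $\varepsilon$. We prove that the network is again described by a linear one, but with a *dressed* kernel that solves a self-consistent problem for one hidden unit. This gives the free energy, the learned kernel, the output-output correlations and the generalization loss, with a normalized error $\exp(-c\varepsilon^{-1/5})$ at large $N$. The error vanishes as $N\to\infty$ if the activations of a hidden unit have a strongly log-concave law. The dressing is necessary: for erf units on orthogonal inputs, the NNGP kernel gives the wrong free energy at leading order in $N$.

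---

*Introduction—* The outputs of an infinitely wide Bayesian network are independent, although they share their hidden units [1]. MacKay regarded this as a basic defect of the Gaussian process limit [2]. The dependence reappears in the proportional regime $P\sim N$ [3,4]. There, Baglioni *et al.* [5] account for it by a kernel $Q\otimes K^{\rm NNGP}$, and identify the $D\times D$ order parameter $Q$ with the overlaps of the readout vectors.

This description is exact for linear networks [3,6]. For nonlinear ones it relies on a Gaussian or Wishart ansatz [4,8]. A Gaussian equivalence has been proved for one output, Gaussian inputs and a matched teacher [7]. Failures at large load, caused by a few condensed units, have been reported [9]. In these nonlinear results $D$ stays fixed.

With $D$ fixed, the labels supply only $O(N)$ numbers to a hidden layer of $N$ units. For the outputs to reshape the features that they share, one expects to need $D\sim N$. The action is then of order $N^2$, the matrix $Q$ no longer sits at a saddle point, and the law of every hidden unit changes. Adaptive-kernel theories describe such changes, either through approximations [10] or with the dataset held fixed [11].

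Here we treat $P\sim D\sim N$ at weak coupling. We obtain (i) closed equations that combine kernel shape renormalization with kernel adaptation, (ii) a proof that they predict the main observables to all orders in the coupling, and (iii) a proof that the undressed theory fails. We know of no earlier rigorous treatment of this regime for nonlinear networks on correlated inputs.

*Problem setting—* We are given inputs $x^1,\dots,x^P\in\mathbb R^{N_0}$ and labels $Y\in\mathbb R^{P\times D}$. The count $P$ includes any test examples, and $\Pi$ is the coordinate projector on the training ones. Hidden unit $i$ has weights $w_i\sim\mathcal N(0,1/\lambda_0)$ and activation vector
$$\phi_i=\big(\sigma(w_i\cdot x^\mu/\sqrt{N_0})\big)_{\mu\le P}.$$
We call its law $\rho$, so that $K^{\rm NNGP}=\mathbb E_\rho\phi\phi^T$. The readout $v\in\mathbb R^{D\times N}$ has standard Gaussian entries; any other variance can be absorbed in $\sigma$. With $\Phi=(\phi_1,\dots,\phi_N)$ and $\beta=1/T$, set
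$$\hat K=\frac{\Phi\Phi^T}{N},\qquad f=\frac{\Phi v^T}{\sqrt N},\qquad Z=\mathbb E\,e^{-\frac\beta2\|\Pi(Y-f)\|_F^2}.$$
Posterior averages are written $\langle\cdot\rangle$, and the generalization loss is $\mathcal L_{\rm test}=\|(1-\Pi)(Y-f)\|_F^2$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

Fix $T>0$ and $A\ge1$. We assume:

- **(A1)** $\sigma$ is odd and $C^2$, with $|\sigma|,|\sigma'|,|\sigma''|\le A$.
- **(A2)** $P\le AN$, and the Gram matrix $G_{\mu\nu}=x^\mu\cdot x^\nu/(\lambda_0N_0)$ has $\|G\|\le A$.
- **(A3)** $D+\|Y\|^2\le\varepsilon N$.

No teacher or data distribution is assumed. Condition (A1) covers erf and tanh. Condition (A2) holds with high probability for Gaussian inputs with $P=O(N_0)$. For labels with $\|Y\|^2=O(P+D)$, condition (A3) asks that $N$ be a large constant multiple of $P+D$. Independent Gaussian labels and balanced one-hot labels multiplied by $\sqrt D$ are of this kind.

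*Effective theory with a dressed kernel—* By the *linear network with kernel $K$* we mean the same model with $\rho$ replaced by $\gamma_K=\mathcal N(0,K)$. We write $\langle\cdot\rangle_K$ for its posterior. Its partition function is the integral underlying kernel shape renormalization [5,6]:
$$Z_{\rm lin}(K)=\mathbb E_Q\,\frac{\exp\left[-\frac12\mathbf y^T(T+Q\otimes\Pi K\Pi)^{-1}\mathbf y\right]}{\det(1+\beta Q\otimes\Pi K\Pi)^{1/2}}.\tag{1}$$
Here $Q=vv^T/N$ is a Wishart matrix and $\mathbf y$ is the vectorization of $\Pi Y$.

For a symmetric $P\times P$ matrix $\Lambda$, consider one nonlinear unit in a quadratic field:
$$z(\Lambda)=\mathbb E_\rho e^{-\frac12\phi^T\Lambda\phi},\qquad \rho_\Lambda=\frac{e^{-\frac12\phi^T\Lambda\phi}}{z(\Lambda)}\,\rho,\qquad K_\Lambda=\mathbb E_{\rho_\Lambda}\phi\phi^T.$$
The *dressed kernel* $K^*$ is defined by
$$K^*=(\bar K^{-1}-\Lambda)^{-1},\qquad \langle\hat K\rangle_{K^*}=\bar K,\qquad K_\Lambda=\bar K.\tag{2}$$
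These equations give the same covariance to three objects: the nonlinear unit in the field $\Lambda$, a Gaussian unit with kernel $K^*$ in that field, and a unit of the trained linear network. This is the moment matching of the adaptive TAP approximation of Opper and Winther [12], applied to whole hidden units.

We call $(\Lambda,\bar K)$ a *solution with residual $\zeta$* if the first two equations in (2) hold and
$$\|\Lambda\|\le C_1\varepsilon,\qquad 0\prec\bar K\preceq C_1,\qquad \|K_\Lambda-\bar K\|_*\le\zeta N.$$

*The dressed kernel predicts correlations and generalization—* Our main result is the following.

**Theorem 1.** *There are $C_1,c,\varepsilon_0>0$, depending only on $A$ and $T$, with the following property. Assume (A1)–(A3), with $\varepsilon\le\varepsilon_0$ and $N\ge N(A,T,\varepsilon)$. Then a solution with residual $\exp(-\varepsilon^{-1/5})$ exists. Every such solution satisfies, with $\eta=\exp(-c\varepsilon^{-1/5})$,*
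$$\Big|\log Z-\log Z_{\rm lin}(K^*)-N\log z(\Lambda)-\tfrac N2\log\det(1+K^*\Lambda)\Big|\le\eta N^2,\tag{3}$$
$$\big\|\langle\hat K\rangle-K_\Lambda\big\|_*\le\eta N,\tag{4}$$
$$\big\|\langle vv^T\rangle/N-\langle Q\rangle_{K^*}\big\|_*\le\eta N,\tag{5}$$
$$\big|\langle\mathcal L_{\rm test}\rangle-\langle\mathcal L_{\rm test}\rangle_{K^*}\big|\le\eta N^2.\tag{6}$$

Equation (5) is the many-output form of the overlap identity of Ref. [5]. The saddle-point value of $Q$ becomes an average, and $K^{\rm NNGP}$ becomes $K^*$. Equation (4) identifies the kernel that the hidden layer learns.

The error $\eta$ is smaller than every power of $\varepsilon$, but it is not zero. It comes from rare large fields, which make the posterior non-convex. A convexity assumption removes it.

**Theorem 2.** *Suppose in addition that $\rho$ has a density $e^{-V}$ with $V-|\phi|^2/(2A)$ convex, where $V$ may take the value $+\infty$. Then a solution with residual zero exists. Every such solution satisfies (3)–(6) with $\eta=N^{-c}$.*

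One example is $\sigma={\rm erf}$ with $G=g\,\mathbb 1$ and $g<1/2$.

*The NNGP kernel fails when the outputs are extensive—* The dressing is needed even for orthogonal inputs.

**Theorem 3.** *Fix $T,g,\alpha>0$. Take $\sigma={\rm erf}$, $G=g\,\mathbb 1$, $\Pi=\mathbb 1$, $P=\lfloor\alpha N\rfloor$, $D=\lfloor\delta N\rfloor$ and one-hot labels. For all sufficiently small $\delta>0$ and all sufficiently large $N$,*
$$c\,\delta^2N^2\le\log Z_{\rm lin}(K^{\rm NNGP})-\log Z\le C\delta^2N^2,$$
*where $c,C>0$ depend only on $T,g,\alpha$.*

Jensen's inequality gives $|\log Z|\le C\delta N^2$. The relative error of the undressed theory is therefore at least of order $D/N$, even when the integral (1) is evaluated exactly.

*Discussion—* The mechanism behind these results is a count of dimensions. A hidden unit feels the others through a random quadratic field, whose fluctuations are spread over order $P^2$ directions. The unit responds differently from a Gaussian only through its fourth cumulant. That cumulant has squared Frobenius norm of order $P$, so it acts appreciably on only order $P$ directions. Hence the unit responds to the fluctuations as a Gaussian would, and these are summed by Eq. (1). It responds to the systematic part $\Lambda$ of the field with its full nonlinearity, and this dresses the kernel.

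The results have several limitations. We do not prove that the error vanishes at fixed $\varepsilon$ outside the setting of Theorem 2. The threshold $\varepsilon_0$ depends on $T$, and zero temperature is not covered. Condition (A2) excludes inputs with extensive covariance eigenvalues. The estimates resolve the free energy at scale $N^2$, so they do not settle the fixed-$D$ problem. Finally, we expect Eq. (2) to fail at strong coupling, where hidden units can specialize.

---

# Supplemental Material

The constants $C,c>0$ depend only on $A$ and $T$. We first take $\varepsilon$ small and then $N$ large. The symbol $\eta$ denotes a bound of the form $\exp(-c\varepsilon^{-1/5})$, where $c$ may change from line to line. It thus absorbs powers of $1/\varepsilon$, square roots and additive terms $N^{-c}$.

We write $\mathcal B$ for the symmetric matrices of norm at most $C_1\varepsilon$. Lipschitz constants of matrix functions refer to Frobenius norms. Relative entropy is ${\rm KL}$, and $W_2$ is the quadratic Wasserstein distance.

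A law $e^{-V}$ is *strongly log-concave with constant $\kappa$* if $V-|x|^2/(2\kappa)$ is convex. We use three standard properties of such a law [14]:

- It satisfies the Poincaré inequality ${\rm Var}\,S\le\kappa\,\mathbb E|\nabla S|^2$.
- Its $1$-Lipschitz functions are sub-Gaussian with variance proxy $\kappa$.
- Any other law is within $W_2^2\le2\kappa\,{\rm KL}$ of it.

## I. Integration of the readout weights

For a diagonal matrix $b$ with $\|b\|^2\le1+\beta$, put $R=(1+b\hat Kb)^{-1}$. Integrating over $v$ gives $Z=\mathbb E\,e^{F(\Phi)}$, where
$$F=\tfrac D2\log\det R-\tfrac12{\rm Tr}\,(bYY^Tb\,R),\qquad b=\sqrt\beta\,\Pi.$$

To accommodate sources, we call *admissible* any sum of at most three terms of the forms
$$Na\log\det R,\qquad Na\,{\rm Tr}\,UR,\qquad Na\,{\rm Tr}\,URU'R,\qquad Na\,{\rm Tr}\,U\hat K.$$
Here $|a|\le(1+\beta)\varepsilon$, the matrices $U,U'$ are symmetric of norm at most one, and each term may have its own $b$. By (A3), $F$ is admissible with two terms.

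Every admissible $F$ has the two properties below, with constants independent of $C_1$.

**Smoothness.** $F$ is even in each column, and
$$\|\nabla^2F\|\le C\varepsilon.\tag{S1}$$
Indeed $\|R^{1/2}b\Phi\|\le\sqrt N$. Differentiating in a direction $E$ therefore gives
$$\|R^{1/2}b\,d\hat K\,bR^{1/2}\|_F\le C\|E\|_F/\sqrt N.$$
It follows that $\|dR\|_F\le C\|E\|_F/\sqrt N$, and that $\|d^2R\|_*$ and $|d^2\log\det R|$ are at most $C\|E\|_F^2/N$.

**Adding one unit.** If $\Phi=(\phi,\Phi')$, then
$$F(\Phi)=F(0,\Phi')+Ng(m),\qquad m_l=\phi^TB_l\phi/N.\tag{S2}$$
There are boundedly many symmetric matrices $B_l(\Phi')$. Each has norm at most $C$ and is $C/\sqrt N$-Lipschitz. The vector $m$ lies in a fixed closed convex cone, on which $|\nabla g|$ and $\|\nabla^2g\|$ are at most $C\varepsilon$.

To see this, compute $R$ without the new unit. Let $Nm_0,\dots,Nm_3$ be the quadratic forms of $R$, $RUR$, $RU'R$ and $RURU'R$, evaluated at $b\phi$. By the Sherman–Morrison formula, the first three types of term change by $Na$ times
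$$-\log(1+m_0),\qquad-\frac{m_1}{1+m_0},\qquad-\frac{2m_3}{1+m_0}+\frac{m_1m_2}{(1+m_0)^2}.$$
These functions have bounded first and second derivatives on the cone $|m_l|\le m_0$. The fourth type is linear in $\phi^TU\phi/N$.

## II. Concentration of the posterior

The posterior need not be log-concave in the hidden weights. It nevertheless satisfies the usual concentration inequalities up to a small defect.

**Lemma 1.** *Let $X$ be an $n\times n$ matrix with $\|X\|\le C$. Let $\phi(w)_\mu=\sigma_\mu((Xw)_\mu)$, where each $\sigma_\mu$ is $\sigma$ or the identity. Let $H$ be even and $C^2$, with $\|\nabla^2H\|\le C\varepsilon$. Put*
$$\pi(dw)\propto e^{-|w|^2/2+H(\phi(w))}dw,\qquad d=ne^{-c/\varepsilon^2}.$$
*Then:*

*(a) $W_2^2(\nu,\pi)\le4\,{\rm KL}(\nu\|\pi)+d$ for every law $\nu$.*

*(b) $\log\mathbb E_\pi e^{S-\mathbb ES}\le\ell^2+\min(d,\ell\sqrt d)$ for every real $\ell$-Lipschitz $S$.*

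*(c) $\mathbb E_\pi|S-\mathbb ES|^2\le2\log n\;\mathbb E_\pi\|\nabla S\|_F^2+C\ell^2(1+d)$ for every vector-valued $\ell$-Lipschitz $S$.*

*(d) ${\rm Tr}\,(\mathbb E_\pi\phi\phi^T-8\ell^2)_+\le8\ell^2d$ if $\phi$ is $\ell$-Lipschitz.*

*Proof.* Write $\pi\propto e^{-V}$ and $u=\nabla H(\phi(w))$. For a small constant $u_0$, let
$$\theta(w)=\sum_\mu u_\mu^2\,\mathbf 1\{|u_\mu|>u_0\}.$$
The first-order Taylor remainder of $\sigma_\mu$ over a step $s$ is at most $C\min(s^2,|s|)$. Moreover
$$|u_\mu|\min(s^2,|s|)\le u_0s^2+u_0^{-1}u_\mu^2\,\mathbf 1\{|u_\mu|>u_0\}.$$
For $u_0$ and $\varepsilon$ small, this gives
$$V(w')-V(w)-\nabla V(w)\cdot(w'-w)\ge\tfrac14|w'-w|^2-C\theta(w).\tag{S3}$$

Suppose $w\mapsto w'$ is the optimal transport from $\pi$ to $\nu$. Then the mean of the left side of (S3) is at most ${\rm KL}(\nu\|\pi)$. This is the above-tangent inequality for entropy [15], which does not require $V$ to be convex. Hence (a) holds with $d$ replaced by the finite number $d_0=4C\,\mathbb E\theta$. So does (b), by the Gibbs variational principle. We now bound $d_0$.

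Let $S$ be odd, vector-valued and $\ell$-Lipschitz. It is centered because $\pi$ is even. Apply (b) to $a\cdot S$, and average over a Gaussian $a$ of variance $1/(4\ell^2)$ on a subspace $\mathcal V$. This yields
$$\mathbb E\exp\big(|P_{\mathcal V}S|^2/8\ell^2\big)\le2^{\dim\mathcal V}e^{d_0}.\tag{S4}$$
Take $S=u$, for which $\ell=C\varepsilon$, and put $q=\exp(-u_0^2/16\ell^2)$. Expanding the product below and using (S4) on each coordinate subspace,
$$\mathbb E\,e^{\theta/16\ell^2}\le\mathbb E\prod_\mu\big(1+qe^{u_\mu^2/8\ell^2}\big)\le(1+2q)^ne^{d_0}.$$
Jensen's inequality gives $d_0\le C\varepsilon^2(qn+d_0)$. Hence $d_0\le d$, which proves (a) and (b).

For (d), apply Jensen's inequality to (S4) with $S=\phi$. Take for $\mathcal V$ the span of the eigenvectors of $\mathbb E\phi\phi^T$ with eigenvalue above $8\ell^2$.

For (c), run two copies $w_t,w_t'$ of the Langevin diffusion for $\pi$. Use the same noise and independent stationary starting points. Adding (S3) to its version with $w$ and $w'$ exchanged gives
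$$\tfrac{d}{dt}\mathbb E|w_t-w_t'|^2\le-\mathbb E|w_t-w_t'|^2+Cd.$$
Also $\mathbb E|w|^2\le2\,\mathbb E\,w\cdot\nabla V=2n$. The semigroup $\mathsf P_t$ therefore satisfies
$${\rm Var}(\mathsf P_tS)\le C\ell^2(ne^{-t}+d).$$
By reversibility and the spectral theorem,
$${\rm Var}\,S-{\rm Var}(\mathsf P_tS)\le2t\,\mathbb E\|\nabla S\|_F^2.$$
Take $t=\log n$. ∎

The lemma applies to any collection of nonlinear units $\sigma(G^{1/2}w_i)$ and Gaussian units $\bar K^{1/2}w_i$. They may interact through an admissible $F$ and feel quadratic fields of norm $O(\varepsilon)$. It also applies to one unit conditioned on the others.

For one nonlinear unit we can take $\ell^2=A^3$ in (d). Choose $C_1\ge8A^3$. Let $\bar K_\Lambda$ be $K_\Lambda$ with its eigenvalues clipped to $[1/N,C_1]$. Then
$$\|K_\Lambda-\bar K_\Lambda\|_*\le CNe^{-c/\varepsilon^2}+C\qquad(\Lambda\in\mathcal B).\tag{S5}$$

## III. The fourth cumulant of a hidden unit

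We view the fourth cumulant tensor $c_4$ of a random vector as a linear map on symmetric matrices. Its operator and Frobenius norms are $\|c_4\|$ and $\|c_4\|_F$.

**Lemma 2.** *There are an even law $\tilde\rho$ and a number $\kappa=C\varepsilon^{-2/5}$ such that the following holds for every symmetric $B$ with $\|B\|\le1/(2\kappa)$.*

*(a) $\big|\log\mathbb E_\rho e^{\phi^TB\phi/2}-\log\mathbb E_{\tilde\rho}e^{\phi^TB\phi/2}\big|\le\eta N$.*

*(b) The law proportional to $e^{\phi^TB\phi/2}\tilde\rho$ has covariance $0\prec\Sigma\preceq4\kappa$, and*
$$\|c_4\|\le C\kappa^2,\qquad\|c_4\|_F^2\le C\kappa^4P.$$

*Proof.* Put $L=\varepsilon^{-1/5}$ and $p=e^{-c_0L}$, where $c_0$ is a small constant. Draw $\phi=\sigma(h)$ with $h=G^{1/2}w$. Then replace each coordinate independently, with probability $p$, by $\pm L$ with a fair sign. Let $\tilde\rho$ be the resulting law. The purpose of the replacement is that a coordinate in a large field decouples from $w$.

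*Step 1: linear tilts.* Tilt $\tilde\rho$ by $e^{u\cdot\phi-\lambda|\phi|^2/2}$, with $u$ arbitrary and $0\le\lambda\le L^{-2}$. The Gaussian density of $w$ is multiplied by $\prod_\mu z_\mu(h_\mu)$, where
$$z_\mu=(1-p)e^{a_\mu}+pe^{-\lambda L^2/2}\cosh(u_\mu L),\qquad a_\mu=u_\mu\sigma-\lambda\sigma^2/2.$$
Let $t_\mu=(1-p)e^{a_\mu}/z_\mu$ be the conditional probability of no replacement. For $L\ge2A$ and $|u_\mu|\ge4c_0$ we have $t_\mu\le Ce^{-|u_\mu|L/4}$. For all $u_\mu$ it follows that
$$t_\mu\big(|a_\mu'|+|a_\mu''|+a_\mu'^2\big)\le C(c_0+1/L).$$
Thus, for $c_0$ small and $L$ large,
$$(\log z_\mu)''=t_\mu a_\mu''+t_\mu(1-t_\mu)a_\mu'^2\le\frac1{2A}.$$
So $w$ is strongly log-concave with constant $2$.

Given $w$, the coordinates of $\phi$ are independent, with variances at most $L^2$. Their means $t_\mu\sigma+(1-t_\mu)L\tanh(u_\mu L)$ are $CL$-Lipschitz in $h_\mu$. By the Poincaré inequality, ${\rm Cov}\,\phi\preceq\kappa_0:=CL^2$, uniformly in $u$.

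*Step 2: quadratic tilts.* We use a Gaussian decoupling, as in Ref. [16]. Set $\kappa=3\kappa_0$, $\lambda=1/\kappa$ and $J=\lambda+B$. Draw $\phi$ from the law in (b), and let $x=\phi+J^{-1/2}\xi$ with $\xi$ an independent standard Gaussian vector.

Given $x$, the vector $\phi$ has the law of Step 1 with $u=Jx$. The negative log-density of $x$ has Hessian
$$J-J\,{\rm Cov}(\phi|x)\,J\succeq J/2.$$
Hence $x$ is even and strongly log-concave with constant $4\kappa$. This gives $\Sigma\preceq4\kappa$. The independent replacements ensure $\Sigma\succ0$.

Given $(x,w)$, replacements are independent, with odds at most $Cpe^{2L|u_\mu|}$. Each $u_\mu$ is centered and sub-Gaussian with variance proxy $C/L^2$. By Jensen's inequality, the probability that nothing is replaced is at least $e^{-CpP}$. This probability equals
$$(1-p)^P\,\frac{\mathbb E_\rho e^{\phi^TB\phi/2}}{\mathbb E_{\tilde\rho}e^{\phi^TB\phi/2}},$$
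and it is at most one. This proves (a).

*Step 3: cumulants.* The vectors $x$ and $\phi$ have the same fourth cumulant. The Poincaré inequality gives
$${\rm Var}(x^TEx)\le C\kappa^2\|E\|_F^2.\tag{S6}$$
The left side equals $2\,{\rm Tr}(E\,{\rm Cov}\,x)^2+{\rm Tr}\,E\,c_4[E]$, so $\|c_4\|\le C\kappa^2$.

The Poincaré inequality and the Riesz representation theorem also give a Stein kernel [17]. This is a matrix field $\tau$ such that
$$\mathbb E\,x_aS=\sum_b\mathbb E\,\tau_{ab}\partial_bS,\qquad\mathbb E\|\tau\|_F^2\le C\kappa^2P.$$
Taking $S=x_bx_cx_d$,
$$(c_4)_{abcd}={\rm Cov}(\tau_{ab},x_cx_d)+{\rm Cov}(\tau_{ac},x_bx_d)+{\rm Cov}(\tau_{ad},x_bx_c).$$
By (S6) and duality, $\sum_{cd}{\rm Cov}(\tau_{ab},x_cx_d)^2\le C\kappa^2\,\mathbb E\tau_{ab}^2$. Summing over $a$ and $b$ proves (b). ∎

Note that $\kappa^2\varepsilon\to0$ as $\varepsilon\to0$.

## IV. Self-averaging of the dressed kernel

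Fix $\Lambda\in\mathcal B$ and let $\tilde\rho_\Lambda\propto e^{-\phi^T\Lambda\phi/2}\tilde\rho$. For $\|B\|\le c/\kappa$, define
$$\Psi(B)=\log\mathbb E_{\tilde\rho_\Lambda}e^{\phi^TB\phi/2},\qquad\Sigma=2\nabla\Psi,\qquad\mathcal K=(\Sigma^{-1}+B)^{-1},\qquad M=B+B\Sigma B.$$
Thus $\mathcal K$ is the kernel of the Gaussian unit that has covariance $\Sigma$ in the field $B$. Direct multiplication gives
$$\Sigma=(1-\mathcal KB)^{-1}\mathcal K=\mathcal K+\mathcal KM\mathcal K,\qquad M=B(1-\mathcal KB)^{-1}.\tag{S7}$$
The matrix $M$ is a scattering matrix. The condition $\mathbb EM=0$ below is that of the coherent potential approximation [13].

**Lemma 3.** *Let $\pi$ be as in Lemma 1, with $n\le AN^2$. Let $B(w)$ be symmetric and $C/\sqrt N$-Lipschitz, with $\|B\|\le C\varepsilon$ and $\mathbb E_\pi M=0$. Put $K_0=\Sigma(0)$. Then*
$$\mathbb E_\pi\|\mathcal K-K_0\|_*\le\eta N,\qquad\big|\mathbb E_\pi\big[\Psi(B)+\tfrac12\log\det(1-K_0B)\big]\big|\le\eta N.$$

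*Proof.* We have $d\Sigma=\Sigma\,dB\,\Sigma+\frac12c_4[dB]$. The first term cancels in the derivative of $\mathcal K$:
$$d\mathcal K=\tfrac12(1+\Sigma B)^{-1}c_4[dB](1+B\Sigma)^{-1}.\tag{S8}$$

Let $r=c/\kappa$ with $c$ small. For $\|M\|\le r$, the map $B\mapsto M-B\Sigma(B)B$ preserves the ball $\|B\|\le2r$. On that ball it is a $\frac12$-contraction in Frobenius norm. So $B$ is a smooth, $2$-Lipschitz function of $M$, and we now use $M$ as the variable.

By (S8) and Lemma 2, the Jacobian of $\mathcal K(M)$ has operator norm at most $C\kappa^2$. Its squared Frobenius norm is at most $C\kappa^4P$. By (S7), the function
$$\mathcal E(M)=\Psi(B)+\tfrac12\log\det(1-\mathcal KB)+\tfrac12{\rm Tr}\,\mathcal KM$$
satisfies $\mathcal E(0)=0$ and $\nabla\mathcal E=\mathcal K/2$.

The random matrix $M(w)$ has norm at most $C\varepsilon$ and is $C/\sqrt N$-Lipschitz. Fix $t\in[0,1]$ and a deterministic $E$ with $\|E\|\le r/2$. Apply Lemma 1(c) to $S=\mathcal K(E+tM(w))$:
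$$\mathbb E\|S-\mathbb ES\|_F^2\le C\kappa^4(\log N+d/N)\le\eta N.\tag{S9}$$
Since $\mathbb EM=0$,
$$\Big|\tfrac d{dt}\mathbb E\,\mathcal E(E+tM)\Big|=\tfrac12\big|\mathbb E\,{\rm Tr}\,(S-\mathbb ES)M\big|\le\eta N.$$
Integrating over $t$ gives
$$|\mathbb E\,\mathcal E(E+M)-\mathcal E(E)|\le\eta N.\tag{S10}$$

Let $E_0=\mathbb E\mathcal K(M)-K_0$, which has norm at most $C\kappa$. Subtract (S10) at $E=0$ from (S10) at $E=sE_0$, with $s=c'/\kappa^2$. Taylor's formula gives
$$\big(s/2-C\kappa^2s^2\big)\|E_0\|_F^2\le\eta N.$$
For $c'$ small this yields $\|E_0\|_F^2\le\eta N$. Together with (S9) and $\|\cdot\|_*\le\sqrt P\,\|\cdot\|_F$, it proves the first claim.

For the second claim, use (S10) at $E=0$. Replace $\mathcal K$ by $K_0$ in the definition of $\mathcal E$, at a cost $\eta N$. The last term then has mean zero. ∎

## V. Replacement of the hidden units

Let $F$ be admissible and $\Lambda\in\mathcal B$. Let $0\prec\bar K\preceq C_1$ satisfy $\|K_\Lambda-\bar K\|_*\le\eta N$. For $\nu=\rho_\Lambda$ or $\nu=\gamma_{\bar K}$, define
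$$\Gamma_\nu(\Omega)=\log\mathbb E_{\nu^{\otimes N}}\exp\Big(F+\tfrac N2{\rm Tr}\,\Omega(\hat K-\bar K)\Big).$$

**Lemma 4.** *If $C_1$ is large enough, then*
$$\Big|\min_{\mathcal B}\Gamma_{\rho_\Lambda}-\min_{\mathcal B}\Gamma_{\gamma_{\bar K}}\Big|\le\eta N^2.$$

*Proof.* Give each unit its own multiplier $\Omega_i\in\mathcal B$, and minimize over all of them. When the units have the same law, convexity and permutation symmetry show that the minimum is unchanged.

We now change the laws one at a time, as in Lindeberg's method. Fix the laws and multipliers of all units but one. Let $\pi$ be the Gibbs measure of those $N-1$ units, with interaction $F(0,\Phi')$. Lemma 1 applies to $\pi$. By (S2), it suffices to show that the minimum over $\Omega'\in\mathcal B$ of
$$I_\nu(\Omega')=\log\mathbb E_\pi\mathbb E_\nu\exp\Big(Ng(m)+\tfrac12\phi^T\Omega'\phi-\tfrac12{\rm Tr}\,\Omega'\bar K\Big)$$
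is the same for both choices of $\nu$, up to $\eta N$.

*Step 1: centering.* For $\bar m$ in the cone and $\Omega\in\mathcal B$, put $B=\Omega+2\sum_l\partial_lg(\bar m)B_l$. Consider the continuous map
$$\bar m_l\mapsto\tfrac1N\mathbb E_\pi{\rm Tr}\,B_l\Sigma(B),\qquad\Omega\mapsto\Omega-\mathbb E_\pi\big[B+B\Sigma(B)B\big].$$
The first image lies in the cone and has norm at most $C\kappa$. The second has norm at most
$$C\varepsilon+4\kappa(C+C_1)^2\varepsilon^2,$$
where $C$ does not depend on $C_1$. This is at most $C_1\varepsilon$ for $C_1$ large and $\varepsilon$ small. Brouwer's theorem gives a fixed point $(\bar m,\Omega)$. There $\mathbb E_\pi M=0$, so Lemma 3 applies.

*Step 2: the two units in the field $B$.* For $\nu=\rho_\Lambda$, put $(\Psi_\nu,\Sigma_\nu)=(\Psi,\Sigma)$. For $\nu=\gamma_{\bar K}$, put
$$\Psi_\nu(B)=-\tfrac12\log\det(1-\bar KB),\qquad\Sigma_\nu(B)=(1-\bar KB)^{-1}\bar K.$$
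In both cases $\Psi_\nu(B)$ is within $\eta N$ of $\log\mathbb E_\nu e^{\phi^TB\phi/2}$, and its Hessian has norm at most $C\kappa^2$.

Let $\nu_B\propto e^{\phi^TB\phi/2}\nu$. For $\|E\|\le c/\kappa$ it follows that
$$\log\mathbb E_{\nu_B}\exp\tfrac12\big(\phi^TE\phi-{\rm Tr}\,E\Sigma_\nu(B)\big)\le\eta N+C\kappa^2N\|E\|^2.\tag{S11}$$
Applying this to $\pm\sqrt\eta\,E$ gives
$$\mathbb E_{\nu_B}\big|\phi^TE\phi-{\rm Tr}\,E\Sigma_\nu(B)\big|\le\eta N\qquad(\|E\|\le1).\tag{S12}$$
The same bound at $B=0$ gives $\|K_0-K_\Lambda\|_*\le\eta N$. So $K_0$ can be replaced by $\bar K$ in Lemma 3. With (S7) and $\mathbb E_\pi M=0$, we obtain for both $\nu$
$$|\mathbb E_\pi(\Psi_\nu-\Psi)|\le\eta N,\qquad\mathbb E_\pi\|\Sigma_\nu-\Sigma\|_*\le\eta N,\qquad\|\mathbb E_\pi\Sigma_\nu-\bar K\|_*\le\eta N.\tag{S13}$$

*Step 3: linearization.* Expanding $g$ at $\bar m$,
$$Ng(m)+\tfrac12\phi^T\Omega\phi-\tfrac12{\rm Tr}\,\Omega\bar K=I_0+\tfrac12\phi^TB\phi+\Delta.$$
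The constant $I_0$ does not depend on $\nu$, and $|\Delta|\le C\varepsilon N\min(|m-\bar m|^2,|m-\bar m|)$.

Split $m-\bar m=e+e'$, where $e'_l={\rm Tr}\,B_l\Sigma_\nu(B)/N-\bar m_l$ does not depend on $\phi$. Then
$$|\Delta|\le C\varepsilon N\big(\min(|e|^2,|e|)+|e'|\big).$$
By (S12), $\mathbb E_{\nu_B}|e|\le\eta$. The function $Ne'$ is $C\kappa^2$-Lipschitz in the weights of the other units. Its mean has norm at most $\eta N$, by (S13) and the choice of $\bar m$. Lemma 1(c) therefore gives $\mathbb E_\pi|e'|\le\eta$.

*Step 4: lower bound.* Apply Jensen's inequality under $\pi(dw)\,\nu_B(d\phi)$. The term containing $\Omega'-\Omega$ contributes at most $\eta N$ in absolute value, by (S12) and (S13). For every $\Omega'\in\mathcal B$ we get
$$I_\nu(\Omega')\ge I_0+\mathbb E_\pi\Psi(B)-\eta N.$$

*Step 5: upper bound.* By (S11) and Chernoff's bound,
$$\nu_B(|e|>t)\le C\exp\big(\eta N-cN\kappa^{-2}\min(t^2,t)\big).$$
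Since $\kappa^2\varepsilon$ is small, integrating this tail gives $\log\mathbb E_{\nu_B}e^\Delta\le\eta N+C\varepsilon N|e'|$.

The function $\Psi_\nu(B)+C\varepsilon N|e'|$ is $C\kappa^2$-Lipschitz. Lemma 1(b) with $\sqrt d\le\eta N$, followed by (S13), gives
$$I_\nu(\Omega)\le I_0+\mathbb E_\pi\Psi(B)+\eta N.$$

The two bounds agree and do not depend on $\nu$. Each of the $N$ replacements thus costs at most $\eta N$. ∎

## VI. Computation of the free energy

We return to the function $F$ of the network, and put
$$F_\Lambda=F+\tfrac N2{\rm Tr}\,\Lambda\hat K,\qquad\mathcal F(K)=\log\mathbb E_{\gamma_K^{\otimes N}}e^{F_\Lambda}.$$
The measure proportional to $e^{F_\Lambda}\gamma_{\bar K}^{\otimes N}$ is the posterior $\langle\cdot\rangle_{K^*}$, and
$$\mathcal F(\bar K)=\log Z_{\rm lin}(K^*)+\tfrac N2\log\det(1+K^*\Lambda).$$
So (3) states that $\log Z$ is within $\eta N^2$ of $N\log z(\Lambda)+\mathcal F(\bar K)$.

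**Existence of a solution.** Take $\bar K=\bar K_\Lambda$, and let $\nabla_1$ be the gradient in $\phi_1$. Consider the continuous map
$$\Lambda\mapsto-\big\langle\nabla_1^2F+\nabla_1F_\Lambda\,\nabla_1F_\Lambda^T\big\rangle_{K^*}.$$
The measure is even and strongly log-concave with constant $2C_1$. By (S1) and the Poincaré inequality, the image has norm at most $C\varepsilon+2C_1(C+C_1)^2\varepsilon^2$, where $C$ does not depend on $C_1$. For $C_1$ large and $\varepsilon$ small, Brouwer's theorem gives a fixed point in $\mathcal B$.

At that point, two Gaussian integrations by parts give
$$\langle\phi_1\phi_1^T\rangle_{K^*}=\bar K+\bar K\big\langle\nabla_1^2F_\Lambda+\nabla_1F_\Lambda\nabla_1F_\Lambda^T\big\rangle_{K^*}\bar K=\bar K.$$
Equation (S5) bounds the residual. From now on, $(\Lambda,\bar K)$ is any solution as in Theorem 1.

**Lower bound.** Let $O$ be any function such that $F+tO$ is admissible, and define $\Gamma_\nu$ with this interaction. Then
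$$\log Z+\log\langle e^{tO}\rangle=N\log z(\Lambda)+\tfrac N2{\rm Tr}\,\Lambda\bar K+\Gamma_{\rho_\Lambda}(\Lambda).\tag{S14}$$
Since $\langle\hat K\rangle_{K^*}=\bar K$, Jensen's inequality gives for every $\Omega\in\mathcal B$
$$\Gamma_{\gamma_{\bar K}}(\Omega)\ge\mathcal F(\bar K)-\tfrac N2{\rm Tr}\,\Lambda\bar K+t\langle O\rangle_{K^*}.$$
Lemma 4 now yields
$$\log Z+\log\langle e^{tO}\rangle\ge N\log z(\Lambda)+\mathcal F(\bar K)+t\langle O\rangle_{K^*}-\eta N^2.\tag{S15}$$
At $t=0$ this is the lower bound in (3).

**Upper bound.** For $\Lambda'\in\mathcal B$, define $\Gamma_{\rho_{\Lambda'}}$ with the interaction $F$ and the centering $\bar K'=\bar K_{\Lambda'}$. It is jointly continuous in $(\Lambda',\Omega)$ and convex in $\Omega$. By Kakutani's theorem, some $\Lambda'$ minimizes its own function $\Gamma_{\rho_{\Lambda'}}$ over $\mathcal B$.

Use (S14) at this $\Lambda'$ with $t=0$. Apply Lemma 4, and bound the Gaussian minimum by its value at $\Omega=\Lambda$. We get
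$$\log Z\le N\log z(\Lambda')+\tfrac N2{\rm Tr}(\Lambda'-\Lambda)\bar K'+\mathcal F(\bar K')+\eta N^2.$$
Put $\mathcal D={\rm KL}(\rho_{\Lambda'}\|\rho_\Lambda)$. By (S5), the last bound becomes
$$\log Z\le N\log z(\Lambda)+\mathcal F(\bar K')-N\mathcal D+\eta N^2.\tag{S16}$$

It remains to compare $\mathcal F(\bar K')$ with $\mathcal F(\bar K)$. We use three facts [18]:

- $W_2(\gamma_K,\gamma_{K'})$ is the minimum of $\|X-X'\|_F$ over square matrices with $XX^T=K$ and $X'X'^T=K'$.
- It is at most the $W_2$ distance between any two centered laws with covariances $K$ and $K'$.
- Its square is at most $\|K-K'\|_*$.

Together with Lemma 1(a) for one unit, these give matrices $X,E$ such that
$$XX^T=\bar K,\qquad(X+E)(X+E)^T=\bar K',\qquad\|E\|_F^2\le C\mathcal D+\eta N.$$

Let $\Xi$ be a standard Gaussian $P\times N$ matrix, and put $\varphi(s)=\log\mathbb E\,e^{F_\Lambda((X+sE)\Xi)}$. We have $\varphi'(0)=0$, because
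$$\nabla\mathcal F(\bar K)=\tfrac N2\bar K^{-1}\big(\langle\hat K\rangle_{K^*}-\bar K\big)\bar K^{-1}=0.$$
For $s\in[0,1]$, the tilted law of $\Xi$ is even and strongly log-concave with constant $2$. Under this law,
$$\varphi''=\mathbb E\,\nabla^2F_\Lambda[E\Xi,E\Xi]+{\rm Var}(\nabla F_\Lambda\cdot E\Xi)\le C\varepsilon\,\mathbb E\|E\Xi\|_F^2+C\,\mathbb E\|E^T\nabla F_\Lambda\|_F^2.$$
The columns of $\Xi$ and of $\nabla F_\Lambda$ are centered. Their covariances are at most $2$ and $C\varepsilon^2$ respectively. So $\varphi''\le C\varepsilon N\|E\|_F^2$, and
$$\mathcal F(\bar K')\le\mathcal F(\bar K)+C\varepsilon N\mathcal D+\eta N^2.$$
For $C\varepsilon\le1$, inserting this in (S16) completes the proof of (3).

## VII. Computation of the overlaps and of the generalization loss

Let $O$ be $N\,{\rm Tr}\,UR$, $N\,{\rm Tr}\,URU'R$ or $N\,{\rm Tr}\,U\hat K$. In the nonlinear network, $O$ is $CN$-Lipschitz in the standardized hidden weights. For the last choice this uses that $\sigma$ is bounded. Lemma 1(b) gives
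$$\log\langle e^{tO}\rangle\le t\langle O\rangle+Ct^2N^2+\eta N^2.$$
Compare this with (S15) and (3) at $t=\pm\sqrt\eta$, which is allowed since $\sqrt\eta\le\varepsilon$. We find
$$|\langle O\rangle-\langle O\rangle_{K^*}|\le\eta N^2.\tag{S17}$$

**Learned kernel and overlaps.** Taking $O=N\,{\rm Tr}\,U\hat K$ and optimizing over $U$ proves (4).

Given $\Phi$, the readout is Gaussian in both networks. With $b=\sqrt\beta\,\Pi$, its mean is $\bar v^T=\Phi^TbRbY/\sqrt N$, and
$$\mathbb E[vv^T|\Phi]=(N-P+{\rm Tr}\,R)\,\mathbb 1_D+Y^Tb(R-R^2)bY.$$
Take the trace against a symmetric matrix of norm at most one. Up to a constant, the result is a combination of the observables $O$ with bounded coefficients. So (S17) proves (5).

**Generalization loss.** Let $\mathcal L_t(\Phi)$ be the conditional mean of $\mathcal L_{\rm test}$ when the test points enter the likelihood of the readout with weight $t\in[0,1]$. We want the average of $\mathcal L_0$.

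With $b=\sqrt\beta\,\Pi+\sqrt t\,(1-\Pi)$,
$$t\mathcal L_t=\|(1-\Pi)RbY\|_F^2+D\,{\rm Tr}\,(1-\Pi)(1-R).$$
By (S17), the averages of $\mathcal L_t$ in the two networks differ by at most $\eta N^2/t$.

To compare $\mathcal L_t$ with $\mathcal L_0$, condition on $\Phi$ at $t=0$. Let $r$ be the matrix of mean test residuals, and $S$ the covariance of one output on the test points. Then
$$\mathcal L_t=\|(1+tS)^{-1}r\|_F^2+D\,{\rm Tr}\,S(1+tS)^{-1}.$$
Let $\hat K_{\rm te}$ be the test block of $\hat K$. We have $S\preceq\hat K_{\rm te}$. Since $\|\bar v\|^2\le\beta\|Y\|^2$, we also have $rr^T\preceq CN(1+\hat K_{\rm te})$.

The function $\omega(x)=tx/(1+tx)$ is operator monotone. With eigenvalue interlacing, this gives
$$0\le\mathcal L_0-\mathcal L_t\le CN\,{\rm Tr}\,(1+\hat K)\,\omega(\hat K).$$
Here ${\rm Tr}\,\omega(\hat K)\le t\,{\rm Tr}\,\hat K$. For the remaining part, let $\hat K'$ be $\hat K$ without the first unit. In either network, exchangeability and the Sherman–Morrison formula give
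$$\langle{\rm Tr}\,\hat K\omega(\hat K)\rangle\le\langle\phi_1^T\omega(\hat K')\phi_1\rangle+t\langle|\phi_1|^4\rangle/N\le C(t+\eta)N.$$
The last step uses Lemma 1(d) for $\phi_1$ conditioned on the other units, and $0\le\omega\le1$. The bound $\langle|\phi_1|^4\rangle\le CN^2$ follows from the boundedness of $\sigma$ in the nonlinear network, and from strong log-concavity in the linear one.

Choosing $t=\sqrt\eta$ proves (6), and completes the proof of Theorem 1. ∎

## VIII. Exactness for log-concave units, and failure of the NNGP kernel

**Proof of Theorem 2.** Use $\phi$ itself as the coordinate of each nonlinear unit. By (S1), every measure to which we applied Lemma 1 is then strongly log-concave with a bounded constant. Its four conclusions hold with $d=0$, up to constant factors.

In Lemma 2, take $\tilde\rho=\rho$ and $\kappa=A$. Part (a) is trivial, and Step 3 applies with $x=\phi$.

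We have $0\prec K_\Lambda\preceq2A$, so no clipping is needed. The fixed point of Section VI therefore has residual zero. For a solution with residual zero, the remaining errors in Sections IV–VII come from additive constants and from the term $\log N$ in Lemma 1(c). They pass through a bounded number of square roots. The proof thus holds with $\eta=N^{-c}$. ∎

For the example, let $h={\rm erf}^{-1}(\phi)$. Each coordinate has density proportional to $\exp[-(1/(2g)-1)h^2]$ on $(-1,1)$. Since $d^2(h^2)/d\phi^2\ge\pi/2$, this law is strongly log-concave for $g<1/2$.

**Proof of Theorem 3.** One-hot labels change $F$ by at most $\beta P/2$. We may therefore take $Y=0$ and $\varepsilon=\delta$. Write $K^{\rm NNGP}=k_0\mathbb 1$ and $s={\rm Var}_\rho(\phi_\mu^2)>0$.

We first check that $s<2k_0^2$. Let $h\sim\mathcal N(0,g)$, and let $\ell(h)$ be the positive multiple of $h$ with variance $k_0$. The ratio ${\rm erf}(h)/h$ decreases strictly in $|h|$. So the centered function ${\rm erf}^2-\ell^2$ changes sign once in $|h|$, from positive to negative. The function ${\rm erf}^2+\ell^2$ increases in $|h|$. Their product thus has negative mean, which says that $\mathbb E\phi_\mu^4<3k_0^2$.

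*Upper bound.* Apply Lemma 4 with $\Lambda=0$ and $\bar K=k_0\mathbb 1$, and then Jensen's inequality:
$$\log Z\ge\mathbb E_{\gamma_{\bar K}^{\otimes N}}F-\eta N^2.$$
The function $F$ is $C\delta N$-Lipschitz. Gaussian concentration therefore gives
$$\log Z_{\rm lin}(k_0\mathbb 1)\le\mathbb E_{\gamma_{\bar K}^{\otimes N}}F+C\delta^2N^2.$$

*Lower bound.* The problem is invariant under signed permutations of the examples, so the map of Section VI preserves scalar matrices. It gives a solution $\Lambda=\lambda\mathbb 1$ and $\bar K=K_\Lambda=k\mathbb 1$, with $|\lambda|\le C\delta$.

The identity $\nabla\mathcal F(\bar K)=0$, evaluated along dilations, reads
$$\lambda kNP=D\,\big\langle{\rm Tr}\,\hat K(T+\hat K)^{-1}\big\rangle_{K^*}.$$
Conditionally on the others, each unit is centered and strongly log-concave. Hence $\langle{\rm Tr}\,\hat K^2\rangle_{K^*}\le CN$. Since $\langle{\rm Tr}\,\hat K\rangle_{K^*}=kP$, the Cauchy–Schwarz inequality bounds the average on the right below by $cN$. Thus $\lambda\ge c\delta$.

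Jensen's inequality under $\langle\cdot\rangle_{K^*}$ gives
$$\log Z_{\rm lin}(k_0\mathbb 1)\ge\mathcal F(k\mathbb 1)-\tfrac12NP\lambda k-\tfrac12NP\Big(\frac k{k_0}-1-\log\frac k{k_0}\Big).$$
The expansions for a single coordinate are
$$k=k_0-\frac{s\lambda}2+O(\lambda^2),\qquad-\frac1P\log z(\Lambda)-\frac{\lambda k}2=\frac{s\lambda^2}8+O(\lambda^3).$$
Combining these with (3),
$$\log Z_{\rm lin}(k_0\mathbb 1)-\log Z\ge NP\Big[\frac{s\lambda^2}{8}\Big(1-\frac{s}{2k_0^2}\Big)-C\lambda^3\Big]-\eta N^2\ge c\,\delta^2N^2.\qquad∎$$
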